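# When SGD Forgets Its Initialization in Canonical Causal Models, and a Complete Causal Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

Under unobserved confounding, many causal models fit the same data and disagree about interventions. Yet generative causal models trained from different seeds have been observed to return almost the same answer. We prove that stochastic gradient descent (SGD) can produce such agreement by itself. We study canonical models whose mechanisms are fixed and whose discrete confounders, one per confounded component, have learned softmax distributions. The data come from a generic model of this class with full support, and the step sizes $\eta_t$ are non-summable and decrease faster than $1/\log t$. If $\sum_t\eta_t^2=\infty$, then from every initialization SGD converges almost surely to the same causal model, the minimizer of an explicit quadratic over all models that fit the data. If $\sum_t\eta_t^2<\infty$, suitable initializations instead approach both ends of the compatible range of any causal probability. For a confounded treatment and a labeled binary outcome, the answer selected under equal learning rates is the midpoint of the Manski bounds. The selected model depends on the relative learning rates of the parameters. Randomizing these rates, with the likelihood unchanged, gives a causal bootstrap whose limits fit the data exactly and are dense in the compatible set.

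## 1 Introduction

A generator trained on observational images learns $P(I\mid X=x)$. When a hidden variable influences both the attribute $X$ and the image $I$, this differs from the interventional distribution $P_x(I)$, and the data do not determine the latter.

Partial identification describes the resulting range of answers (Manski, 1990; Balke and Pearl, 1997). For discrete attributes, it suffices to consider canonical models, in which each confounder ranges over finitely many response types (Zhang et al., 2022). A trained generator, however, is a single model. Something in the training procedure must choose it from the compatible set.

Chen, Ruan and Zhang (2026) found that this choice hardly depends on the seed. Restarts of the augmented neural causal model (ANCM) of Pan and Bareinboim (2024) cluster at one point inside wide causal bounds, and so do restarts of their own unregularized model. They leave the cause of this concentration open. To obtain different answers, they propose a *causal bootstrap* that varies an entropy penalty. Their guarantee is local, assumes an isolated optimum, and does not show that the compatible range is covered.

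We settle both questions, selection and coverage, for canonical models trained by SGD. The following example shows the phenomenon.

**Example 1 (Confounded Color-MNIST).** In the benchmark of Chen et al., a binary digit $X$ and a binary color $Y$ share a confounder. The data place $P_{X=1}(Y=1)$ in $[0.42,0.88]$ and $P_{X=0}(Y=1)$ in $[0.28,0.82]$. Put a softmax distribution on the eight response types $(X,Y_0,Y_1)$, and maximize the likelihood of $(X,Y)$ by SGD with step size $(t+1)^{-1/3}$. A four-dimensional set of models fits perfectly. Nevertheless, from every initialization, the two predictions converge almost surely to $0.65$ and $0.55$. The true values are $0.60$ and $0.40$. $\blacksquare$

We make two contributions, under assumptions (A1)–(A3) below.

*(1) A selection theorem.* When $\sum_t\eta_t^2=\infty$, minibatch noise erases the initialization and selects one explicit compatible model (Thm. 3.1). The statement is global and concerns the discrete iterates. The condition on the step sizes is sharp (Thm. 3.2). With a small constant step $\eta$, and a selected model of full support, forgetting takes order $\eta^{-2}$ steps (Thm. 3.3).

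*(2) A complete causal bootstrap.* In the same regime, every compatible model of full support is selected by some fixed choice of per-parameter learning rates. Random rates therefore explore the whole compatible set, with no penalty and no loss of fit in the limit (Cor. 3.4).

The results concern the training of confounder distributions. They do not cover jointly trained causal mechanisms, adaptive optimizers, or overlapping confounders. App. A discusses earlier work, and Apps. B–C contain the proofs.

### 1.1 Preliminaries

A structural causal model (SCM) generates each variable from its parents and from exogenous variables. The intervention $\mathrm{do}(X=x)$ replaces the mechanism of $X$ by a constant, and $P_x$ denotes the resulting distribution. A *confounded component* is a maximal set of variables connected through shared exogenous variables.

We write $\Delta_d$ for the probability simplex in $\mathbb R^d$, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm. A probability vector has *full support* if all its entries are positive.

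## 2 Canonical Causal Models with Learned Confounding

**Definition 2.1 (Canonical model).** A canonical model is an SCM with fixed mechanisms, fixed independent noises, and independent confounders $U_j\sim q_j\in\Delta_{d_j}$ for $j=1,\dots,J$. For every $q=(q_1,\dots,q_J)$, the recorded observation $O$ has density
$$p_q(o)=g(o)\prod_{j=1}^J\langle q_j,k_j(o)\rangle, \tag{1}$$
where $g(o)\ge0$ and $k_j(o)\in[0,\infty)^{d_j}$ do not depend on $q$.

There are two main instances.

**Labeled attributes.** Take an acyclic diagram on attributes $\boldsymbol V$, each with a finite domain of at least two values. Suppose each confounded component has one confounder shared by all its members. Let $U_j$ list the response functions of component $j$, with every possible list included.

For $O=(\boldsymbol V,I)$, Eq. (1) holds with $k_{j,r}$ the indicator that list $r$ is consistent with the observed attributes, and with $g$ the density of the image given the attributes. Every SCM with this diagram induces such a $q$, which determines its causal probabilities (Balke and Pearl, 1997; Zhang et al., 2022). Fixing the mechanisms therefore loses nothing. The renderer $g$ can be any network, trained separately, because it does not enter the gradient in $q$.

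**Unlabeled attributes.** Take $J=1$ and $O=(X,I)$. Let $k_r$ be the density of $(X,I)$ given $U=r$, under arbitrary fixed decoders. This is the canonical augmented SCM of Chen et al. with its mechanisms frozen. Treatments and attributes may be continuous.

Let the data have density $p_{q^\circ}$, and define
$$a_{j,r}=\frac{k_{j,r}(O)}{\langle q_j^\circ,k_j(O)\rangle},\qquad \sigma_{j,r}^2=\operatorname{Var}(a_{j,r}),\qquad F_j=\{u\in\Delta_{d_j}:\langle u,a_j\rangle=1\text{ a.s.}\}.$$
The number $\sigma^2_{j,r}$ is the $\chi^2$-divergence of the law of $O$ given $U_j=r$ from the law of $O$. We use two assumptions.

- **(A1) Interior data.** Every $q_j^\circ$ has full support, and every $\sigma_{j,r}^2$ is positive.
- **(A2) Generic data.** For every $j$ and $u\in F_j$, the random variables $\{a_{j,r}:u_r>0\}$ have the same linear span as $\{a_{j,r}:1\le r\le d_j\}$.

With labeled attributes, full support already implies positive variances. Assumption (A2) is the usual nondegeneracy condition of linear programming.

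**Lemma 2.2.** *Under (A1), the models that reproduce the data distribution form the product of polytopes $\mathcal F=F_1\times\dots\times F_J$. Assumption (A2) holds whenever each $q_j^\circ$ avoids a certain finite union of hyperplanes.*

The probability of any interventional or counterfactual event is affine in each $q_j$. Its extremes over $\mathcal F$ are thus attained at vertices. With labeled attributes, these extremes are the sharp bounds over all SCMs with the given diagram.

## 3 The Explanation Selected by SGD

Write $q_j=\operatorname{softmax}(\theta_j)$. Fix a batch size $B$ and relative learning rates $\kappa_{j,r}>0$. Ordinary SGD has $\kappa\equiv1$. Each step draws independent observations $O_{t,1},\dots,O_{t,B}$ from the data distribution and updates
$$\theta_{j,r}\leftarrow\theta_{j,r}+\eta_t\,\kappa_{j,r}\,\frac1B\sum_{i=1}^B\frac{\partial\log p_q(O_{t,i})}{\partial\theta_{j,r}}. \tag{2}$$
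No penalty or artificial noise is added. Let $q_t$ be the model after $t$ steps.

- **(A3) Step sizes.** The positive deterministic sequence $\eta_t$ is nonincreasing, $\sum_t\eta_t=\infty$, and $\eta_t\log t\to0$.

Define the *selected explanation*
$$q^*(\kappa)=\operatorname*{arg\,min}_{u\in\mathcal F}\ \sum_{j,r}\kappa_{j,r}\,\sigma_{j,r}^2\,u_{j,r}^2. \tag{3}$$
The objective is strictly convex, so the minimizer is unique.

**Theorem 3.1 (Selection).** *Assume (A1)–(A3) and $\sum_t\eta_t^2=\infty$. For every batch size and every initialization,*
$$q_t\longrightarrow q^*(\kappa)\qquad\text{almost surely.}$$

All runs therefore agree in the limit on every causal prediction, whether or not it is identifiable. This includes a run initialized at the true model. The theorem does not require $q^*(\kappa)$ to have full support, so it also covers limits at which logits diverge.

When the squared step sizes are summable, the opposite happens.

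**Theorem 3.2 (Sharpness of the threshold).** *Assume (A1), (A3) and $\sum_t\eta_t^2<\infty$. From every initialization, $q_t$ converges almost surely to a random $q_\infty\in\mathcal F$. For every vertex $u$ of $\mathcal F$ and every $\epsilon>0$, some initialization gives $\Pr(\|q_\infty-u\|>\epsilon)<\epsilon$.*

For $\eta_t\propto(t+1)^{-\beta}$ with $0<\beta\le1$, the transition is at $\beta=1/2$. If $\beta\le1/2$, all initializations give one answer. If $\beta>1/2$, they give answers arbitrarily close to both causal bounds.

The next result gives the time scale for a constant step.

**Theorem 3.3 (Constant step size).** *Assume (A1), and suppose that $q^*=q^*(\kappa)$ has full support. There are $C,\bar\eta>0$, independent of the initialization, such that for every constant step $\eta\le\bar\eta$ and every $n\ge1$,*
$$\frac1n\sum_{t<n}\mathbb E\|q_t-q^*\|^2\le C\eta+\frac{C_0}{\eta^2n}.$$
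*If $q_0\in\mathcal F$, then also $\mathbb E\|q_n-q_0\|^2\le C_0\,\eta^2n$. The constant $C_0$ may depend on the initialization, but not on $\eta$ or $n$.*

The proofs use the coordinates $y_r=e^{-\theta_r}/\kappa_r$. In these coordinates, the first-order part of *every* SGD step is orthogonal to the compatible polytope, however far the current model is from fitting the data. Motion along the polytope comes entirely from the second-order part. Near the polytope, the mean of that part is proportional to the gradient of (3). This is why $\sum_t\eta_t^2$ measures how much of the initialization is lost.

### 3.1 A Complete Causal Bootstrap

Thm. 3.1 suggests randomizing the learning rates. For each run:

1. Draw the numbers $1/\kappa_{j,r}$ independently from the standard exponential distribution.
2. Train by (2), from any initialization.
3. Generate images from the trained model under $\mathrm{do}(X=x)$.

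The procedure needs neither a target query nor a description of $\mathcal F$.

**Corollary 3.4 (Completeness).** *Assume (A1)–(A3) and $\sum_t\eta_t^2=\infty$.*

1. *For every $u\in\mathcal F$ of full support, there are rates $\kappa$ under which SGD converges to $u$ almost surely from every initialization.*
2. *In an infinite sequence of independent bootstrap runs, almost surely every run converges to a point of $\mathcal F$, and these limits are dense in $\mathcal F$. In particular, for every $u\in\mathcal F$ and $\epsilon>0$, some limit $q$ satisfies $\sup_x\mathrm{TV}\big(P_x^{q}(I),P_x^{u}(I)\big)<\epsilon$.*

## 4 Closed Forms for the Canonical Diagram

The canonical diagram of Chen et al. has covariates $Z$, a treatment $X$ and post-treatment attributes $Y$, all sharing one confounder. Its arrows are $Z\to X$, $Z\to Y$ and $X\to Y$, and the image is rendered from all three. Suppose these variables are finite and labeled. Each response type $r$ produces one observed value $v(r)=(z,x,y)$.

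**Corollary 4.1.** *In this model, (A1) and (A2) hold for every strictly positive $P(Z,X,Y)$, and*
$$q_r^*(\kappa)=P(v(r))\,\frac{1/\kappa_r}{\sum_{s:\,v(s)=v(r)}1/\kappa_s}. \tag{4}$$
*With equal rates, the selected model predicts*
$$P_x(Y=y)=P(x,y)+\frac{1-P(x)}{|\Omega_Y|}, \tag{5}$$
*where $\Omega_Y$ is the domain of $Y$. With the random rates of Sec. 3.1, $q^*(\kappa)$ is uniformly distributed on $\mathcal F$.*

Here $P$ may be the empirical distribution of a dataset with no empty cell, sampled with replacement. Since (4) has full support, Thm. 3.3 also applies.

**The Manski midpoint.** For binary $Y$, Eq. (5) is the midpoint of the Manski bounds. If $X$ is also binary, the selected average treatment effect is $P(X=Y)-\tfrac12$. Suppose, for instance, that $X$ and $Y$ are independent and causally unrelated, and that each equals one with probability $0.1$. Under the step sizes of Thm. 3.1, every seed reports an effect of $+0.32$.

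**Published estimates.** The table compares (5) with Table 1 of Chen et al.

| Data | $x$ | Bounds | Midpoint | ANCM | CauVaDE, $\gamma=0$ | Truth |
|---|---|---|---|---|---|---|
| Color-MNIST | 0 | [0.28, 0.82] | 0.550 | 0.58 | 0.57 | 0.40 |
| Color-MNIST | 1 | [0.42, 0.88] | 0.650 | 0.62 | 0.61 | 0.60 |
| CelebA | 0 | [0.26, 0.73] | 0.495 | 0.49 | 0.42 | 0.33 |
| CelebA | 1 | [0.14, 0.67] | 0.405 | 0.48 | 0.44 | 0.46 |

All eight estimates lie within $0.08$ of the midpoint. Those models train neural mechanisms with AdamW and are outside our theorems, so the agreement is only suggestive.

## 5 Conclusion

In canonical models with generic interior data, SGD with slowly decreasing steps selects one causal explanation, although the likelihood does not distinguish among the compatible ones. Agreement across seeds is then no evidence of identifiability. The relative learning rates determine the choice, and randomizing them recovers the full compatible range. It remains open which explanation is selected when the causal mechanisms are trained as well.

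## References

- E. Amid and M. Warmuth. Reparameterizing mirror descent as gradient descent. NeurIPS, 2020.
- A. Balke and J. Pearl. Bounds on treatment effects from studies with imperfect compliance. *JASA* 92, 1997.
- A. Bellot. A graphical criterion for linear causal bounds. arXiv:2611.33950, 2026.
- M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités* XXXIII, 1999.
- G. Blanc, N. Gupta, G. Valiant and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.
- J. Chen, K. Ruan and J. Zhang. A causal bootstrap for diverse image generation under unobserved confounding. arXiv:2606.21806, 2026.
- A. Damian, T. Ma and J. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.
- K. Gatmiry, Z. Li, S. Reddi and S. Jegelka. Simplicity bias via global convergence of sharpness minimization. ICML, 2024.
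- J. HaoChen, C. Wei, J. Lee and T. Ma. Shape matters: understanding the implicit bias of the noise covariance. COLT, 2021.
- G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19, 1991.
- Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
- C. Manski. Nonparametric bounds on treatment effects. *Amer. Econ. Rev.* 80, 1990.
- Y. Pan and E. Bareinboim. Counterfactual image editing. ICML, 2024.
- S. Pesme, L. Pillaud-Vivien and N. Flammarion. Implicit bias of SGD for diagonal linear networks: a provable benefit of stochasticity. NeurIPS, 2021.
- L. Pillaud-Vivien, J. Reygner and N. Flammarion. Label noise (stochastic) gradient descent implicitly solves the Lasso for quadratic parametrisation. COLT, 2022.
- H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
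- D. Rubin. The Bayesian bootstrap. *Ann. Statist.* 9, 1981.
- K. Xia, K.-Z. Lee, Y. Bengio and E. Bareinboim. The causal-neural connection: expressiveness, learnability, and inference. NeurIPS, 2021.
- M. Zaffalon, A. Antonucci, R. Cabañas, D. Huber and D. Azzimonti. Efficient computation of counterfactual bounds. *Int. J. Approx. Reason.*, 2024.
- J. Zhang, J. Tian and E. Bareinboim. Partial counterfactual identification from observational and experimental data. ICML, 2022.
- M. Zhu, S. Amruth, S. Akbari and Q. Zhao. Estimating causal bounds from observational data with neural generative models. arXiv:2610.25246, 2026.
- L. Ziyin, M. Wang, H. Li and L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. NeurIPS, 2024.

## A Related Work

**Exploring compatible causal models.** The description of compatible models by polytopes goes back to Balke and Pearl (1997). Bellot (2026) studies when such linear descriptions apply. Neural methods usually minimize and maximize a chosen query (Xia et al., 2021), and Zhu et al. (2026) document optimization difficulties in neural bounding methods. Zaffalon et al. (2024) approximate bounds by restarting EM, and Zhang et al. (2022) sample a posterior. Thm. 3.1 shows that restarting fails for SGD with slowly decreasing steps. The exponential weights in Sec. 3.1 are borrowed from the Bayesian bootstrap (Rubin, 1981).

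**Implicit bias of gradient noise.** Near a manifold of minimizers, SGD with label noise drifts toward a smaller Hessian trace (Blanc et al., 2020; Damian et al., 2021). Li et al. (2022), building on Katzenberger (1991), derive the limiting motion over order $\eta^{-2}$ steps as $\eta\to0$. Ziyin et al. (2024) study related equilibria along symmetry directions.

For equal rates, the objective in (3) is the Hessian trace of the negative log-likelihood on $\mathcal F$. Both this objective and the time scale are therefore what that literature predicts. Global conclusions are known for particular regression models with label noise (HaoChen et al., 2021; Li et al., 2022; Pillaud-Vivien et al., 2022; Gatmiry et al., 2024). To our knowledge, no earlier result gives almost sure selection from every initialization for unmodified SGD on a non-identifiable latent-variable likelihood.

**Techniques.** Writing a reparametrized gradient method in mirror coordinates is an established idea (Amid and Warmuth, 2020). Pesme et al. (2021) and Pillaud-Vivien et al. (2022) use it to expose the effect of noise in diagonal linear networks. For the softmax, the appropriate potential is a weighted geometric mean. Following a projection of the iterates onto the set of minimizers is Katzenberger's idea. The upcrossing argument in App. C.2 is standard in stochastic approximation (Benaïm, 1999).

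## B Derivation of the One-Step Identity

By (1), the update of $\theta_j$ involves only $\theta_j$ and the data. It therefore suffices to prove Thms. 3.1–3.3 for one confounder, and we drop the index $j$.

Constants $c,C>0$ may change from line to line. They may depend on the model, $\kappa$, $B$ and an upper bound on the step size, but not on the current parameters. We write $\mathbb E_t$ for expectation given the past, $\Delta$ for a one-step increment, and $\asymp$ for equality up to constant factors. Time indices are omitted within a single step.

**The likelihood ratios.** We have $a\ge0$ and $\langle q^\circ,a\rangle=1$, so $a$ is bounded. The function $a_rp_{q^\circ}$ is the density of $O$ given $U=r$, so $\mathbb Ea=\mathbf 1$. Put
$$T=\{h:\langle h,a\rangle=0\text{ a.s.}\},\qquad S=T^\perp,\qquad \Gamma=\operatorname{Cov}(a).$$
Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $T$ and $S$. Then $a\in S$ almost surely, $\mathbf 1\in S$, and
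$$F=(q^\circ+T)\cap[0,\infty)^d,\qquad \ker\Gamma=T\oplus\mathbb Rq^\circ .$$

For $q$ of full support, let $m=\langle q,a\rangle$, which has mean one. We measure misfit by
$$\rho=\mathbb E(m-1)^2=\langle q,\Gamma q\rangle,\qquad \chi^2=\mathbb E\frac1m-1=\mathbb E\frac{(m-1)^2}{m}.$$
Since $m-1=\langle\Pi^\perp(q-q^\circ),a\rangle$ and $a$ is bounded,
$$\|\Pi^\perp(q-q^\circ)\|\asymp\|\Gamma q\|\asymp\sqrt\rho\le C\chi,\qquad |m-1|\le C\sqrt\rho\ \text{ a.s.} \tag{6}$$
In particular, $\chi^2\le2\rho$ when $\rho$ is small. Fix $\chi_0>0$ such that $\chi\le\chi_0$ implies $|m-1|\le1/2$ almost surely.

**The update.** Eq. (2) reads
$$\Delta\theta_r=\eta\kappa_rq_r\xi_r,\qquad \xi=\frac1B\sum_{i=1}^B\frac{a^{(i)}}{\langle q,a^{(i)}\rangle}-\mathbf 1,$$
where the $a^{(i)}$ are independent copies of $a$. Directly from this formula,
$$\xi\in S,\qquad\langle q,\xi\rangle=0,\qquad|q_r\xi_r|\le1,\qquad\mathbb E_t\langle u,\xi\rangle=\chi^2\ \text{ for }u\in F. \tag{7}$$

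Multiplying $\kappa$ by a constant and dividing the step sizes by it changes neither the iterates nor $q^*$. We may thus assume that the numbers $\alpha_r=1/\kappa_r$ sum to one. By (7), $\langle\alpha,\theta\rangle$ is conserved. We shift the initial logits so that it is zero.

**Mirror coordinates.** With this normalization, define
$$G(q)=\prod_rq_r^{\alpha_r}=\frac1{\sum_re^{\theta_r}},\qquad y_r(q)=\alpha_re^{-\theta_r}=\frac{\alpha_rG(q)}{q_r},\qquad V_u=\langle u,y\rangle .$$
Then $y=\nabla G$ and $\langle q,y\rangle=G\le1$. For $u\in\Delta_d$, the weighted AM–GM inequality gives
$$\langle u,y(q)\rangle\ge G(u),\quad\text{with equality only if }q=u. \tag{8}$$

If $u$ has full support, then $e^{-\theta_s}\le CV_u$ for all $s$. Together with $\langle\alpha,\theta\rangle=0$, this yields $e^{\theta_r}\le(CV_u)^{\kappa_{\max}}$. Hence, with constants depending on $u$,
$$V_u\asymp\|y\|,\qquad G\ge c\,V_u^{-\kappa_{\max}},\qquad\text{and sublevel sets of }V_u\text{ have bounded logits.} \tag{9}$$

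Finally, let $D=\operatorname{diag}\big(\kappa_r\sigma_r^2/(2B)\big)$ and $f(u)=\frac12\langle u,Du\rangle$. The minimizer of $f$ on $F$ is $q^*$.

**Lemma B.1.** *Under (A1), one step satisfies $\Delta y=-\eta G\xi+\eta^2G\zeta$, where*
$$G\|\zeta\|\le C\|y\|,\qquad \mathbb E_t(\|\xi\|+\|\zeta\|)\le C(1+\chi^2),\qquad\|\mathbb E_t\zeta-Dq\|\le C(\eta+\chi+\chi^2),$$
*and $\|\zeta\|\le C$ when $\chi\le\chi_0$. Consequently,*
$$\Pi\,\Delta y=\eta^2G\,\Pi\zeta, \tag{10}$$
$$\mathbb E_t\Delta V_u\le-\eta G\chi^2+C\eta^2G(1+\chi^2)\qquad(u\in F). \tag{11}$$

*Proof.* The step multiplies $y_r$ by $e^{-x}$, where $x=\eta\kappa_rq_r\xi_r$ and $|x|\le C\eta$. Since $y_r\kappa_rq_r=G$, the expansion holds with
$$\eta^2G\zeta_r=y_r(e^{-x}-1+x),\qquad\text{so that}\qquad\zeta_r=\tfrac12\kappa_rq_r\xi_r^2\,(1+O(\eta)).$$
The first bound follows from $|x|\le C\eta$. The second follows from $q_r\xi_r^2\le|\xi_r|$ and $\mathbb E_t|\xi_r|\le1+C\,\mathbb E(1/m)$.

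If $\chi\le\chi_0$, then (6) gives $\xi=\frac1B\sum_ia^{(i)}-\mathbf 1+O(\chi)$ uniformly. So $\zeta$ is bounded and $\mathbb E_t\xi_r^2=\sigma_r^2/B+O(\chi)$, which proves the third bound. If $\chi>\chi_0$, the third bound follows from the second. Eqs. (10) and (11) now follow from (7). $\square$

## C Proofs

We use the theorem of Robbins and Siegmund (1971) in the following form. Let $V_t,A_t,B_t$ be nonnegative adapted variables with $\mathbb E_tV_{t+1}\le V_t-A_t+B_t$. Then, almost surely on the event $\sum_tB_t<\infty$, the sequence $V_t$ has a finite limit and $\sum_tA_t<\infty$.

### C.1 Proof of Lem. 2.2

Full support makes $p_q$ absolutely continuous with respect to $p_{q^\circ}$. The density ratio is $\prod_jm_j$, where $m_j=\langle q_j,a_j\rangle$. So every $q\in\mathcal F$ fits the data.

Conversely, if $\prod_jm_j=1$ almost surely, then $\sum_j\mathbb E\log m_j=0$. Each term is at most $\log\mathbb Em_j=0$. Equality in Jensen's inequality forces $m_j=1$ almost surely for each $j$.

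For the second claim, fix $j$. The null sets of $p_{q^\circ}$ are the same for all $q^\circ$ of full support. Modulo these sets, the $a_r$ and the $k_r$ satisfy the same linear relations. If (A2) fails at $u\in F$, then $\langle q^\circ,k\rangle=\langle u,k\rangle$ lies in the proper subspace spanned by $\{k_r:u_r>0\}$. For each of the finitely many possible supports, this confines $q^\circ$ to a proper linear subspace. $\square$

### C.2 Proof of Thm. 3.1

We first show that the misfit vanishes, then that the iterates converge, and finally that the limit minimizes $f$. We use (A2) in the following form:
$$\text{if }p\in F\text{ and }z\in S\text{ vanishes on }\operatorname{supp}p,\text{ then }z=0. \tag{12}$$
Indeed, (A2) expresses each $a_r$ as $\sum_{s\in\operatorname{supp}p}\beta_sa_s$. Since $z\perp T$, the entries of $z$ satisfy the same relation.

**Step 1: the misfit tends to zero.** Fix $\delta>0$ and let $V=V_{q^\circ}$. For large $t$, Eq. (11) gives
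$$\mathbb E_t\Delta V\le-\tfrac14\delta^2\eta_tG_t\,1\{\chi_t\ge\delta\}+C\eta_t^2\,1\{\chi_t<\delta\}.$$
Consider the event that $\chi_t<\delta$ only finitely often. On it, the Robbins–Siegmund theorem shows that $V$ is bounded and $\sum_t\eta_tG_t<\infty$. But (9) then bounds $G_t$ from below, contradicting $\sum_t\eta_t=\infty$. So $\liminf\chi_t=0$, and hence $\liminf\rho_t=0$, almost surely.

Let $Q=\operatorname{diag}(q)$ and $K=\operatorname{diag}(\kappa)$. As a function of $\theta$, the misfit $\rho$ has bounded first and second derivatives, and $\nabla_\theta\rho=2Q\Gamma q-2\rho q$. For small $\rho$, the identity $1/m=1-(m-1)+(m-1)^2/m$ gives $\mathbb E_t\xi=-\Gamma q+O(\rho)$. Therefore
$$\mathbb E_t\Delta\rho=-2\eta\|K^{1/2}Q\Gamma q\|^2+O(\eta\rho^{3/2}+\eta^2).$$

By (12) and compactness of $F$, we have $\|Qz\|\ge c\|z\|$ for all $z\in S$ and all $q$ near $F$. Also $\Gamma q\in S$, and small $\rho$ places $q$ near $F$. So there is $\rho_*>0$ such that
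$$\mathbb E_t\Delta\rho\le-c\eta\rho+C\eta^2\quad\text{and}\quad|\Delta\rho|\le C\eta\qquad\text{whenever }\rho\le\rho_*.$$

Fix $\delta\le\rho_*/3$. Take $s$ large and $\lambda=c'\delta/\eta_s$, with $c'$ a small constant. If $t\ge s$ and $\rho_t\in[\delta,3\delta]$, Hoeffding's lemma and $\eta_t\le\eta_s$ give
$$\mathbb E_te^{\lambda\Delta\rho}\le\exp\big(-c\lambda\delta\eta_t/2+C\lambda^2\eta_t^2\big)\le1.$$
Consider the event that $\rho_s\in[\delta,2\delta]$ and that $\rho$ then exceeds $3\delta$ before falling below $\delta$. By optional stopping, its probability is at most $\exp(-c'\delta^2/\eta_s)$. This is summable in $s$, because $\eta_s\log s\to0$. Almost surely, only finitely many of these events occur.

Since $\liminf\rho_t=0$ and the increments of $\rho$ vanish, it follows that $\limsup\rho_t\le3\delta$. Thus $\rho_t$, $\chi_t$ and $\operatorname{dist}(q_t,F)$ all tend to zero almost surely.

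**Step 2: a projection that is smooth up to the boundary.** For $q$ near $F$ and small $b\in\mathbb R^d$, define
$$\Lambda(q,b)=\sum_r\alpha_r\log(1+\kappa_rq_rb_r),\qquad R(q,b)_r=\frac{q_r/(1+\kappa_rq_rb_r)}{\sum_sq_s/(1+\kappa_sq_sb_s)}.$$
Both maps are smooth, including where entries of $q$ vanish. If $q\in\Delta_d$ has full support and $\Lambda(q,b)=0$, the normalized logits of $R(q,b)$ are $\theta_r-\log(1+\kappa_rq_rb_r)$. In that case
$$y(R(q,b))=y(q)+G(q)\,b. \tag{13}$$

We solve the following system for $z\in S$:
$$\Lambda(q,b+z)=0,\qquad\Gamma R(q,b+z)=0. \tag{14}$$
Its left side takes values in $\mathbb R\times\operatorname{range}\Gamma$, which has the same dimension as $S$. For $q=p\in F$ and $b=0$, it has the solution $z=0$.

At $(p,0)$, the derivatives of $\Lambda$ and $R$ in their second argument, in direction $w$, are $\langle p,w\rangle$ and $-A_pw$. Here
$$A_pw=x-\langle\mathbf 1,x\rangle p,\qquad x_r=\kappa_rp_r^2w_r.$$
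Suppose $w$ satisfies the linearized equations $\langle p,w\rangle=0$ and $\Gamma A_pw=0$. The entries of $A_pw$ sum to zero, so
$$A_pw\in T,\qquad\langle w,A_pw\rangle=\sum_r\kappa_rp_r^2w_r^2. \tag{15}$$
If also $w\in S$, this inner product is zero, and (12) gives $w=0$. The derivative of (14) in $z$ is therefore invertible.

By the implicit function theorem and compactness of $F$, system (14) has a smooth solution $z(q,b)$ on a neighborhood of $F\times\{0\}$, vanishing on $F\times\{0\}$. Set
$$\Psi(q,b)=R\big(q,b+z(q,b)\big).$$
Then $\Psi(p,0)=p$ on $F$. For $q\in\Delta_d$ of full support, $\Psi(q,b)$ is a point of $F$ of full support, and (13) gives
$$\Pi y(\Psi(q,b))=\Pi y(q)+G(q)\,\Pi b. \tag{16}$$

A point $u\in F$ of full support is determined by $\Pi y(u)$. To see this, note that for distinct such points $u,u'$ we have $u-u'\in T$, while (8) gives $\langle u-u',y(u)-y(u')\rangle<0$.

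For $p\in F$, define $M(p)=-\partial_b\Psi(p,0)$ and $\psi(p)=\langle Dp,M(p)Dp\rangle$. Differentiating (14) shows that $M(p)Dp=A_pw$ for some $w\in Dp+S$ that satisfies the linearized equations. By (15),
$$\psi(p)=\sum_r\kappa_rp_r^2w_r^2\ge0.$$
If $\psi(p)=0$, then $w$ vanishes on $\operatorname{supp}p$. Hence $\langle Dp,u-p\rangle=\langle w,u-p\rangle=0$ for every $u\in F$ with $\operatorname{supp}u\subseteq\operatorname{supp}p$. So $p$ is the unique minimizer of $f$ on that face of $F$. The continuous function $\psi$ therefore has a finite zero set $E$.

**Step 3: the iterates converge.** By Step 1, $p_t=\Psi(q_t,0)$ is defined for all large $t$, and $p_t-q_t\to0$. Also $\zeta_t$ is bounded for large $t$. Eqs. (10) and (16), with the uniqueness just proved, give the exact relation
$$p_{t+1}=\Psi(q_t,\eta_t^2\zeta_t).$$
It follows that $p_{t+1}-p_t=-\eta_t^2\big(M(p_t)\zeta_t+o(1)\big)$. Since $\mathbb E_t\zeta_t=Dp_t+o(1)$,
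$$f(p_{t+1})-f(p_t)=-\eta_t^2\big(\psi(p_t)+\nu_t+o(1)\big).$$
Here $\nu_t=\langle Dp_t,M(p_t)(\zeta_t-\mathbb E_t\zeta_t)\rangle$ when $q_t$ lies in a small fixed neighborhood of $F$, and $\nu_t=0$ otherwise. These are bounded martingale differences.

Call $\sum_{i=s}^{t-1}\eta_i^2$ the *length* of the interval $[s,t)$. By the maximal Azuma inequality, the probability that $|\sum_{i=s}^{t-1}\eta_i^2\nu_i|>\epsilon$ on some interval starting at $s$ of length at most one is at most $2\exp(-c\epsilon^2/\eta_s^2)$. This is summable in $s$. Almost surely, therefore,
$$f(p_t)-f(p_s)=-\sum_{i=s}^{t-1}\eta_i^2\psi(p_i)+o(1) \tag{17}$$
as $s\to\infty$, uniformly over intervals of length at most one.

Suppose $f(p_t)$ does not converge. Then it crosses some nontrivial interval $[l,l']$ upward infinitely often, and we can choose this interval disjoint from the finite set $f(E)$. On $F\cap\{l\le f\le l'\}$, the function $\psi$ has a positive lower bound. Split a late upcrossing into intervals of length between $1/2$ and $1$, followed by one of length at most $1$. By (17), $f$ decreases on each of the former and increases by at most $o(1)$ on the last. This contradicts the upcrossing.

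So $f(p_t)$ converges, and the sums in (17) tend to zero. We have $\|p_{t+1}-p_t\|\le C\eta_t^2$ and $\sum_t\eta_t^2=\infty$, so uniform continuity of $\psi$ forces $\psi(p_t)\to0$. Thus $p_t$ approaches the finite set $E$ with vanishing increments. It converges to some $p\in F$, and so does $q_t$.

**Step 4: the limit is $q^*$.** Let $\tau_t=\sum_{i<t}\eta_i^2G_i$. For large $t$, Eq. (11) gives $\mathbb E_t\Delta V_{q^\circ}\le C\eta_t^2G_t$. On the event $\tau_\infty<\infty$, the Robbins–Siegmund theorem bounds $V_{q^\circ}$. Then (9) bounds $G_t$ from below, contradicting $\sum_t\eta_t^2=\infty$. Hence $\tau_t\to\infty$ almost surely.

The martingale
$$\sum_{i<t}\eta_i^2G_i\,(\zeta_i-\mathbb E_i\zeta_i)\,1\{\chi_i\le\chi_0\}$$
has predictable quadratic variation at most $C\tau_t$. By the martingale strong law, it is $o(\tau_t)$. Since $\chi_i\le\chi_0$ eventually and $\mathbb E_i\zeta_i\to Dp$, summing (10) gives
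$$\Pi y_t/\tau_t\longrightarrow\Pi Dp.$$

Let $u\in F$ have full support. The vector $u_t=q_t+\Pi(u-q_t)$ tends to $u$, so it is nonnegative for large $t$. Since $y_t>0$,
$$\langle u-q_t,\Pi y_t\rangle=\langle u_t-q_t,y_t\rangle\ge-\langle q_t,y_t\rangle\ge-1.$$
Dividing by $\tau_t$ and taking limits gives $\langle u-p,Dp\rangle\ge0$. Points of full support are dense in $F$, so this holds for all $u\in F$. It is the optimality condition for the convex function $f$, and therefore $p=q^*$. $\square$

### C.3 Proof of Thm. 3.2

For all $t$ beyond some fixed $t_0$, Eq. (11) gives
$$\mathbb E_t\Delta V_u\le-\tfrac12\eta_tG_t\chi_t^2+C\eta_t^2\qquad(u\in F). \tag{18}$$
By the Robbins–Siegmund theorem, almost surely $\sum_t\eta_tG_t\chi_t^2<\infty$ and $V_u$ converges for every vertex $u$. By linearity, it converges for every $u\in F$.

Taking $u=q^\circ$ and using (9), the logits are bounded. Hence $\liminf\chi_t=0$, and a subsequence of $q_t$ converges to some $q_\infty\in F$ of full support. Then $V_{q_\infty}$ converges to $G(q_\infty)$ along the whole sequence. By (8) and boundedness of the logits, $q_t\to q_\infty$.

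Now fix a vertex $u$, and choose $h\in T$ such that $u$ is the unique minimizer of $\langle\cdot,h\rangle$ on $F$. For $L\ge1$, let $q_0$ maximize $G-L\langle\cdot,h\rangle$ on $F$.

This point has full support. At a point with zero entries, $G$ vanishes. Moving a fraction $\epsilon$ toward $q^\circ$ raises $G$ by at least a constant times $\epsilon^\beta$, where $\beta<1$ is the total $\alpha$-weight of those entries, while the linear term changes by $O(\epsilon)$.

Since $\nabla G=y$, optimality gives $\Pi y_0=Lh$. The initial value of $V_{q^\circ}$ is therefore $G(q_0)+L\langle q^\circ-q_0,h\rangle\le CL$.

Fix $n\ge t_0$, and let $C_n$ denote constants independent of $L$. Each logit moves by at most $C_n$ in the first $n$ steps. So $q_t\ge q_0/C_n$ entrywise for $t\le n$. Because $q_0\in F$, this gives $\chi_t^2\le C_n$. By (11), the expectation of $V_{q^\circ}$ at time $n$ is at most $CL+C_n$. Summing (18) yields
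$$\sum_{t\ge n}\eta_t\,\mathbb E[G_t\chi_t^2]\le CL+C_n.$$
Eq. (10) and Lem. B.1 now give
$$\mathbb E\|\Pi y(q_\infty)-Lh\|\le C\sum_t\eta_t^2\,\mathbb E[G_t(1+\chi_t^2)]\le C_n+C\eta_nL.$$
As $n$ is arbitrary, $\Pi y(q_\infty)/L\to h$ in mean when $L\to\infty$.

Finally, $\langle u-q_\infty,\Pi y(q_\infty)\rangle=\langle u-q_\infty,y(q_\infty)\rangle\ge-1$. Hence the nonnegative quantity $\langle q_\infty-u,h\rangle$ tends to zero in probability. By the choice of $h$, so does $\|q_\infty-u\|$. $\square$

### C.4 Proof of Thm. 3.3

Write $V=V_{q^*}$, $V_*=G(q^*)>0$, $\bar V=V-V_*\ge0$, and $z=y-y(q^*)$. We need three deterministic estimates. The first is
$$\|z\|^2\le CV\bar V,\qquad\|q-q^*\|^2\le C\bar V/V. \tag{19}$$
On the hyperplane $\langle\alpha,\theta\rangle=0$, the function $V$ has a positive definite Hessian and its minimum at the logits of $q^*$. This proves (19) on the compact set $\{V\le2V_*\}$. Outside that set, use $\bar V\ge V/2$ and (9).

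Second, (8) gives
$$\langle z,q-q^*\rangle=-\bar V-\big(\langle q,y(q^*)\rangle-G(q)\big)\le-\bar V. \tag{20}$$

Third, (6) gives
$$V=G+\langle q^*-q,y\rangle\le C(1+\|\Pi z\|)+C\chi V. \tag{21}$$

**Drift along the polytope.** Let $H$ be the inverse of the positive definite operator $\Pi D$ on $T$, and put $N=\langle\Pi z,H\Pi z\rangle$. Since $q^*$ has full support, $\Pi Dq^*=0$. Lem. B.1 and (6) therefore give
$$\Pi\,\mathbb E_t\zeta=\Pi D\Pi(q-q^*)+O(\eta+\chi+\chi^2).$$
By (6), (20) and (19),
$$\langle H\Pi z,\Pi\,\mathbb E_t\zeta\rangle\le-\bar V+C\|z\|(\eta+\chi+\chi^2)\le-\tfrac12\bar V+CV(\eta+\chi^2).$$
Also $G^2\,\mathbb E_t\|\zeta\|^2\le CGV(1+\chi^2)$. Eq. (10) now yields
$$\mathbb E_t\Delta N\le\eta^2G\big[-\bar V+CV(\eta+\chi^2)\big],$$
$$|\Delta N|\le C\eta^2V^2,\qquad\mathbb E_t(\Delta N)^2\le C\eta^4GV^3(1+\chi^2).$$

**A global Lyapunov function.** The factor $G$ is small near the boundary, and we compensate by taking powers. Fix an integer $k\ge2$ with $2k-1\ge\kappa_{\max}$. Since $1+N\le CV^2$, Taylor's formula gives
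$$\mathbb E_t\Delta(1+N)^k\le\eta^2G\big[-(1+N)^{k-1}\bar V+CV^{2k-1}(\eta+\chi^2)\big].$$
Next, $|\Delta V|\le C\eta V$ and $\mathbb E_t|\Delta V|\le C\eta G(1+\chi^2)$. For small $\eta$, Taylor's formula and (11) give
$$\mathbb E_t\Delta V^{2k}\le GV^{2k-1}(-\eta\chi^2+C\eta^2).$$
Let $W=(1+N)^k+L\eta V^{2k}$, with $L$ a sufficiently large constant. Then
$$\mathbb E_t\Delta W\le\eta^2G\big[-(1+N)^{k-1}\bar V-V^{2k-1}\chi^2+C\eta V^{2k-1}\big].$$
By (21), either $\chi\ge c$ or $V^2\le C(1+N)$. In both cases,
$$\mathbb E_t\Delta W\le\eta^2GV^{2k-1}\big[-c\bar V/V+C\eta\big].$$

By (9), $GV^{2k-1}\ge c$ everywhere. If $V\le2V_*$, this factor is also bounded above. If $V>2V_*$ and $\eta$ is small, the bracket is at most $-c\bar V/(2V)$. With (19), we obtain in all cases
$$\mathbb E_t\Delta W\le-c\eta^2\|q-q^*\|^2+C\eta^3.$$
Summing over $t<n$ and using $W\ge0$ proves the first bound.

For the second, let $q_0\in F$. By (11), $\mathbb E\langle q_0,y_n\rangle-G(q_0)\le C\eta^2n$. The proof of (19) applies with $q_0$ in place of $q^*$, and it bounds $\|q_n-q_0\|^2$ by a constant times $\langle q_0,y_n\rangle-G(q_0)$. $\square$

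### C.5 Proofs of Cors. 3.4 and 4.1

*Proof of Cor. 3.4.* Given $u\in\mathcal F$ of full support, take $\kappa_{j,r}=1/(\sigma_{j,r}^2u_{j,r})$. The gradient of the objective (3) at $u$ is then $2\cdot\mathbf 1$ in each block, which is orthogonal to all feasible directions. So $q^*(\kappa)=u$, and Thm. 3.1 proves part 1.

For part 2, apply Thm. 3.1 conditionally on the rates of each run. The map $\kappa\mapsto q^*(\kappa)$ is continuous, because it is the unique minimizer of a jointly continuous function on a fixed compact set. By part 1, its range is dense in $\mathcal F$. Each run therefore lands in any given nonempty relatively open subset of $\mathcal F$ with a fixed positive probability. Independence and a countable base give almost sure density.

Coupling the confounders shows that $\mathrm{TV}(P_x^q(I),P_x^u(I))\le\sum_j\mathrm{TV}(q_j,u_j)$ for every $x$, which proves the last claim. $\square$

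*Proof of Cor. 4.1.* Group the response types into cells according to $v(r)$. Every cell is nonempty, and $F$ consists of the distributions giving mass $P(v)$ to cell $v$. Moreover,
$$a_r=\frac{1\{(Z,X,Y)=v(r)\}}{P(v(r))},\qquad\sigma_r^2=\frac1{P(v(r))}-1.$$
Spreading each mass evenly over its cell verifies (A1). Every point of $F$ charges every cell, which verifies (A2). Since $\sigma_r^2$ is constant on cells, minimizing (3) makes $q_r$ proportional to $1/\kappa_r$ within each cell. This is (4).

With equal rates, the types in a cell $(z,x',y')$ are equally likely. If $x'=x$, they all have $Y_x=y'$. If $x'\ne x$, the response of $Y$ to $(x,z)$ is unrestricted within the cell, so it is uniform on $\Omega_Y$. Summing over cells gives (5).

Finally, normalized independent exponential variables are uniform on a simplex, and different cells use independent variables. So the bootstrap limit is uniform on $F$. $\square$

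## D Common Questions

1. **Does this explain the neural experiments of Chen et al.?** It proves that concentration across seeds occurs in canonical models, and it identifies the cause and the location there. It does not prove that the same cause operates in their networks.

2. **Are forgetting and coverage fast?** Not necessarily. Our constants depend on the data and on the number of confounder states, which can be very large. For $\eta_t\propto t^{-1/2}$, the sum of squared steps grows only logarithmically. Cor. 3.4 gives no bound on the number of runs. For a single linear query on a small known polytope, linear programming remains the direct method.

3. **Why does the local analysis of Chen et al. not apply here?** It assumes a positive definite Hessian at the fitted model. When $\mathcal F$ has positive dimension, the expected log-likelihood is constant along it, so its Hessian is singular even after the logits are normalized. The selection proved here takes place in exactly those flat directions.
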